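# A Short Proof of the Approximate Optimality of the Low-Rank Mechanism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Low-Rank Mechanism (LRM) of Yuan et al. answers a batch of linear queries under $\epsilon$-differential privacy by factoring the workload matrix and placing Laplace noise between the factors. Its main guarantee says that, on a workload of rank $r>5$ and condition number $C$, its squared error is within a factor $O(C^2r)$ of that of any private mechanism. The original argument relies on a volume estimate that does not hold in general. The guarantee can be recovered from later results, which first convert an arbitrary mechanism into one with data-independent noise. We give a direct proof that needs neither volumes nor a conversion. We average the errors of a competing mechanism over the corners of a cube of databases, and read a decomposition of the workload off the resulting matrix. The only ingredients are the definition of privacy, the inequality $y^2+(y-d)^2\ge d^2/2$, and the diagonalization of a quadratic form. The proof covers every rank and every $\epsilon$, does not involve $C$, and gives the factor $18r$ for $\epsilon\le1$.

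## 1. INTRODUCTION

Differential privacy [3] requires that one individual have little influence on the distribution of a published result. Answers must therefore be noisy, and a basic question is how much noise a given batch of queries requires. For linear queries, the batch is a matrix $W$, the database is a vector $D$ of counts, and the exact answer is $WD$. The *Low-Rank Mechanism* (LRM) of Yuan, Zhang, Winslett, Xiao, Yang and Hao [13] chooses the best decomposition $W=BL$, perturbs $LD$, and multiplies the result by $B$. Their main theorem [13, Theorem 2] compares LRM with *all* non-interactive $\epsilon$-differentially private mechanisms. It asserts an approximation factor of $O(C^2r)$, where $r>5$ is the rank of $W$ and $C$ is the ratio of its largest to its smallest nonzero singular value.

The difficulty is that a competitor may be biased, and its noise may depend on the data. Consider two counts and the queries $q_1=x_1$ and $q_2=x_2$, and let $k$ be an integer of order $1/\epsilon$. A private mechanism cannot reliably distinguish $(0,0)$ from $(k,0)$, so it answers $q_1$ poorly on one of them. Likewise, it answers $q_2$ poorly on one of $(0,0)$ and $(0,k)$. These two errors may occur on different databases, so they cannot simply be added.

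| Count that changes | First pair | Second pair |
|---|---|---|
| $x_1$ | $(0,0),\ (k,0)$ | $(0,k),\ (k,k)$ |
| $x_2$ | $(0,0),\ (0,k)$ | $(k,0),\ (k,k)$ |

**Figure 1: Two ways to pair the same four databases**

Figure 1 shows the remedy, which is Assouad's pairing argument from statistics [1]. Whichever count we wish to vary, the same four databases split into pairs that differ only in that count. Hence the *average* error over the four is large for both queries at once. With $n$ counts, the same holds on the cube $\{0,k\}^n$, for every linear combination of the queries. The competitor's average error matrix therefore dominates every column of $W$. Its principal axes then form a decomposition that LRM could have chosen, at a cost of $O(r)$ times the competitor's error.

This is the whole proof. Our contribution is the argument rather than the order $O(r)$, which can also be assembled from [2, 4], as Section 2.2 explains.

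Section 2 discusses earlier proofs, and Section 3 fixes the model. Section 4 states two lemmas and the theorem, and examines the role of $\epsilon$. Section 5 concludes. Complete proofs appear in Appendix A.

## 2. RELATED WORK

Section 2.1 discusses the volume method behind the original argument. Section 2.2 describes the covariance method, which is the closest to ours.

### 2.1 Volume Lower Bounds

Hardt and Talwar [6] use a packing argument to bound the error of any private mechanism in terms of the volume of $WB_1^n$, where $B_1^n$ is the $\mathcal L_1$ unit ball. Bhaskara et al. [2] and Nikolov et al. [11] develop this geometric approach further. They obtain polylogarithmic approximation factors, using mechanisms other than LRM.

LRM belongs to the family of matrix mechanisms introduced by Li et al. [9]. To analyze it, Yuan et al. derive from [6] the lower bound

$$\Omega\Big(\Big(\tfrac{2^r}{r!}\prod_{i=1}^r\lambda_i\Big)^{2/r}r^3/\epsilon^2\Big),$$

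where the $\lambda_i$ are the nonzero singular values of $W$ [13, Lemma 4]. This bound fails as stated. Let $W=N^{-1/2}[\,I_r\ \cdots\ I_r\,]$, with $N$ blocks. Every $\lambda_i$ equals 1, so the bound does not depend on $N$. Yet $B=N^{-1/2}I_r$ and $L=[\,I_r\ \cdots\ I_r\,]$ give a private mechanism with error $2r/(N\epsilon^2)$, which tends to zero. The faulty step equates the volume of an $r$-dimensional orthogonal projection of $B_1^n$ with that of $B_1^r$. The approximation theorem is nevertheless true, and our proof uses no lemma of [13].

### 2.2 Covariance Lower Bounds

Kasiviswanathan et al. [8] prove lower bounds for contingency tables by studying a mechanism's mean squared error matrix one direction at a time. They use random databases to handle general mechanisms. Edmonds, Nikolov and Ullman [4] show how such directional bounds yield a factorization of an arbitrary workload. The simplest earlier route to the LRM theorem that we know passes through their work. For small $\epsilon$, it runs as follows.

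1. Replace the competitor by a $2\epsilon$-private mechanism with data-independent noise and no larger error, using the reduction of Bhaskara et al. [2] (restated in [10, Theorem 15]).
2. Apply a one-dimensional variance bound to this noise in each direction [4, Lemma 26].
3. Deduce that the covariance ellipsoid contains a multiple of $WB_1^n$, and obtain a factorization with bounded $\mathcal L_2$ sensitivity [4, Lemma 27 and Theorem 28].
4. Restrict to inner dimension $r$ and pass to $\mathcal L_1$ sensitivity, losing a factor $r$ in squared error.

Henzinger et al. [7] apply the resulting factorization lower bound to continual counting. Nikolov and Tang [12] point out the need for a database that does not vary with the direction, and meet it for unbiased mechanisms. Liu et al. [10] treat other error measures, and again reach general mechanisms through step 1.

We take the error matrix from [8], and the idea of turning it into a factorization from [4]. The main simplification is that step 1 disappears. That step also randomizes the database, but it must construct a new mechanism and prove it private. We need only second moments, so a finite average suffices, and the pairing proves the directional bound for the original mechanism in a few lines. One explicit formula for $B$ and $L$ then replaces steps 3 and 4. The argument works directly on bounded nonnegative integer counts, so no discretization or limit is needed.

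## 3. PRELIMINARIES

A database is a vector $D=(x_1,\dots,x_n)^T$ in a domain $\mathbb D\subseteq\mathbb R^n$ that contains all nonnegative integer vectors. This covers both real-valued data and counts. We write $e_j$ for the $j$-th standard basis vector and $\|\cdot\|_F$ for the Frobenius norm.

### 3.1 Differential Privacy

Two databases are *neighbors* if they differ in one coordinate, by at most 1. This is the unit change to which LRM is calibrated [13, 14]. A mechanism $M$ maps each database to a random vector in $\mathbb R^m$. It is *$\epsilon$-differentially private* if

$$\Pr(M(D)\in R)\le e^\epsilon\Pr(M(D')\in R)$$

for all neighbors $D,D'$ and all measurable sets $R$.

Let $D$ be a nonnegative integer vector and $k$ a positive integer. Applying the definition $k$ times and integrating over level sets gives

$$\mathbb E f(M(D+ke_j))\ \ge\ e^{-k\epsilon}\,\mathbb E f(M(D))\qquad\text{for all measurable } f\ge0. \tag{1}$$

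This is the only property of a competing mechanism that we use. The approximation theorem therefore also holds if neighbors must differ by exactly 1, as in [14], or may be any two vectors at $\mathcal L_1$ distance at most 1, as in [6].

### 3.2 Batch Linear Queries

A workload is a matrix $W\in\mathbb R^{m\times n}$ with columns $w_1,\dots,w_n$ and rank $r\ge1$. Following [6], whose lower bound is the benchmark in [13], we measure a mechanism by its worst case over databases:

$$\operatorname{err}(M)=\sup_{D\in\mathbb D}\ \mathbb E\,\|M(D)-WD\|_2^2 .$$

### 3.3 The Low-Rank Mechanism

Fix any inner dimension $\rho\ge r$. Given $W=BL$ with $B\in\mathbb R^{m\times\rho}$ and $L\in\mathbb R^{\rho\times n}$, let $\Delta(L)=\max_j\sum_i|L_{ij}|$. The associated mechanism outputs $B(LD+\eta)$, where $\eta$ has independent Laplace coordinates of scale $\Delta(L)/\epsilon$. It is private because it post-processes the Laplace mechanism [3]. The coordinates of $\eta$ have mean zero and variance $2\Delta(L)^2/\epsilon^2$, so the error on every database is

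$$\mathbb E\|B\eta\|_2^2=2\,\|B\|_F^2\,\Delta(L)^2/\epsilon^2. \tag{2}$$

LRM uses an optimal solution $(B^*,L^*)$ of the program

$$\text{minimize }\ \|B\|_F^2\qquad\text{subject to }\ W=BL,\quad\Delta(L)\le1. \tag{3}$$

Consequently, every feasible pair $(B,L)$ satisfies

$$\operatorname{err}(\mathrm{LRM})\le2\,\|B\|_F^2/\epsilon^2. \tag{4}$$

A pair with inner dimension $r$ can be padded with zeros, so it suffices to construct feasible pairs with $\rho=r$.

## 4. WORKLOAD DECOMPOSITION

In this section we build a feasible solution of (3) from the errors of an arbitrary private mechanism. The construction depends on the mechanism only through the following matrix.

DEFINITION 1. *Average Error Matrix.*
*Let $M$ have finite error and let $k$ be a positive integer. Draw $X$ uniformly from $\{0,k\}^n$, and set $Z=M(X)-WX$. The average error matrix of $M$ is $S=\mathbb E[ZZ^T]$, where the expectation is over both $X$ and the randomness of $M$.*

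The matrix $S$ is positive semidefinite. Since an average is at most a supremum,

$$\operatorname{tr}(S)=\mathbb E\|Z\|_2^2\le\operatorname{err}(M). \tag{5}$$

Privacy forces $S$ to dominate each column of the workload.

LEMMA 1. *If $M$ is $\epsilon$-differentially private, then for every $u\in\mathbb R^m$ and every $j$,*

$$(u^Tw_j)^2\le\frac{4e^{k\epsilon}}{k^2}\,u^TSu .$$

Any matrix with such a property yields a decomposition. This step is purely linear algebra.

LEMMA 2. *Let $S$ be positive semidefinite and $\alpha>0$. Suppose that $(u^Tw_j)^2\le\alpha^2\,u^TSu$ for all $u$ and $j$. Then there is a decomposition $W=BL$ of inner dimension $r$ with*

$$\Delta(L)\le1\qquad\text{and}\qquad\|B\|_F^2\le\alpha^2\,r\operatorname{tr}(S).$$

### 4.1 Optimality Analysis

Substituting Lemma 1 into Lemma 2 and choosing $k$ near $2/\epsilon$ gives the main result.

THEOREM 1. *Let $\epsilon>0$ and let $W$ be any workload of rank $r\ge1$. Every $\epsilon$-differentially private mechanism $M$ satisfies*

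$$\operatorname{err}(\mathrm{LRM})\le c(\epsilon)\,r\,\operatorname{err}(M),\qquad\text{where } c(\epsilon)=\frac{8e^{2+\epsilon}}{(2+\epsilon)^2}.$$

*In particular, $\operatorname{err}(\mathrm{LRM})\le18\,r\operatorname{err}(M)$ for all $\epsilon\le1$.*

Since $C\ge1$, this contains the $O(C^2r)$ guarantee of [13, Theorem 2], without the condition $r>5$. The competitor may be biased, data-dependent and computationally unbounded. As in [13], the statement concerns an exact optimum of (3), rather than the output of a particular numerical solver.

### 4.2 Dependence on the Privacy Budget

The statement in [13] leaves the range of $\epsilon$ implicit, and the experiments there use $\epsilon\le1$. The constant $c(\epsilon)$ is bounded on every interval $(0,\epsilon_0]$. The next lemma shows that no constant can also work as $\epsilon\to\infty$, so the dependence on $\epsilon$ is a feature of the problem. It uses the staircase noise of Geng and Viswanath [5], and plays no part in the proof of Theorem 1.

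LEMMA 3. *Let $W=I_r$, so that $C=1$. For every $\epsilon\ge1$ there is an $\epsilon$-differentially private mechanism $M$ with $\operatorname{err}(\mathrm{LRM})/\operatorname{err}(M)=\Omega(e^{2\epsilon/3}/\epsilon^2)$.*

On $\mathbb D=\mathbb R^n$, one may instead adopt the stronger, scale-invariant definition of privacy, which bounds probability ratios by $e^{\epsilon\|D-D'\|_1}$ for all $D,D'$. Then (1) holds for every real $k>0$. The same proof with $k=2/\epsilon$ gives the factor $2e^2r<15r$ for all $\epsilon>0$.

## 5. CONCLUSION

We have proved that LRM is $O(r)$-approximately optimal by extracting a workload decomposition from the errors of any competing mechanism. Averaging over a cube of databases handles bias and data dependence together, and one diagonalization completes the argument. The factor $r$ enters only in Lemma 2, which uses the smallest possible inner dimension. We have not determined how much a larger inner dimension can improve the worst-case factor.

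# APPENDIX

## A. PROOFS

*Lemma 1:*

PROOF. Fix $u$ and $j$, and put $d=k\,u^Tw_j$. Partition $\{0,k\}^n$ into pairs $\{D,D'\}$ with $D'=D+ke_j$. For one such pair, let $Y=u^T(M(D)-WD)$. Since $u^TWD'=u^TWD+d$, inequality (1) with $f(y)=(u^T(y-WD'))^2$ gives

$$\mathbb E\big[(u^TZ)^2\mid X=D'\big]\ \ge\ e^{-k\epsilon}\,\mathbb E(Y-d)^2 .$$

Also $\mathbb E[(u^TZ)^2\mid X=D]=\mathbb EY^2\ge e^{-k\epsilon}\,\mathbb EY^2$. The two databases are equally likely, and $y^2+(y-d)^2\ge d^2/2$ for every real $y$. Hence

$$\mathbb E\big[(u^TZ)^2\mid X\in\{D,D'\}\big]\ \ge\ \frac{e^{-k\epsilon}}{2}\,\mathbb E\big[Y^2+(Y-d)^2\big]\ \ge\ \frac{e^{-k\epsilon}d^2}{4}.$$

Averaging over the pairs gives $u^TSu=\mathbb E(u^TZ)^2\ge e^{-k\epsilon}k^2(u^Tw_j)^2/4$. □

*Lemma 2:*

PROOF. Let $H$ be the column space of $W$. A nonzero $u\in H$ has $u^Tw_j\ne0$ for some $j$, so the form $u^TSu$ is positive definite on $H$. Choose an orthonormal basis $u_1,\dots,u_r$ of $H$ that diagonalizes this form. Thus $u_i^TSu_l=0$ for $i\ne l$, and $u_i^TSu_i=\sigma_i^2$ with $\sigma_i>0$. Define

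$$B=\alpha\sqrt r\,\big[\,\sigma_1u_1\ \cdots\ \sigma_ru_r\,\big],\qquad L_{ij}=\frac{u_i^Tw_j}{\alpha\sqrt r\,\sigma_i}.$$

Then $BL=\sum_iu_iu_i^TW=W$. Since the $u_i$ are orthonormal and $S$ is positive semidefinite,

$$\|B\|_F^2=\alpha^2r\sum_iu_i^TSu_i\le\alpha^2r\operatorname{tr}(S).$$

To bound column $j$ of $L$, choose signs $s_i\in\{-1,1\}$ with $s_iL_{ij}=|L_{ij}|$, and let $u=\sum_is_iu_i/\sigma_i$. Then $u^TSu=r$, so the hypothesis gives

$$\sum_i|L_{ij}|=\frac{u^Tw_j}{\alpha\sqrt r}\le1.\qquad\square$$

*Theorem 1:*

PROOF. We may assume that $\operatorname{err}(M)$ is finite. Take $k=\lceil2/\epsilon\rceil$, and let $S$ be the average error matrix of $M$. By Lemma 1, Lemma 2 applies with $\alpha^2=4e^{k\epsilon}/k^2$. Using its decomposition in (4), and then applying (5), we obtain

$$\operatorname{err}(\mathrm{LRM})\ \le\ \frac{2\alpha^2r\operatorname{tr}(S)}{\epsilon^2}\ \le\ \frac{8e^{k\epsilon}}{(k\epsilon)^2}\,r\operatorname{err}(M).$$

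The function $e^t/t^2$ is increasing for $t\ge2$, and $2\le k\epsilon<2+\epsilon$. The coefficient is therefore at most $c(\epsilon)$. For $\epsilon\le1$ we have $c(\epsilon)\le8e^3/9<18$. □

*Lemma 3:*

PROOF. If $BL=I_r$, then $L$ has $r$ columns, each of Euclidean length at most $\Delta(L)$. By the Cauchy–Schwarz inequality,

$$r=\operatorname{tr}(BL)\le\|B\|_F\|L\|_F\le\sqrt r\,\|B\|_F\,\Delta(L).$$

Equation (2) now gives $\operatorname{err}(\mathrm{LRM})\ge2r/\epsilon^2$.

Put $h=e^{-\epsilon/3}<1$. Let $M$ add to each coordinate independent noise with density proportional to $\exp(-\epsilon\lceil|z|-h\rceil)$. Shifting $z$ by at most 1 changes the ceiling by at most 1, so $M$ is $\epsilon$-differentially private.

The ceiling is zero on $[-h,h]$, so the normalizing integral is at least $2h$. For each integer $l\ge1$, the ceiling equals $l$ on a set of length 2, on which $|z|\le l+1$. For $\epsilon\ge1$, it follows that

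$$\operatorname{err}(M)\le r\Big(h^2+\frac1h\sum_{l\ge1}(l+1)^2e^{-\epsilon l}\Big)=O\big(r\,e^{-2\epsilon/3}\big).$$

Dividing the two bounds proves the lemma. □
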